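\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\LL{{\bf L}}
\def\F{\mathcal{F}_{[L,M,V]}}
\def\HH{\mathcal{H}}
\def\II{\mathcal{I}}
\def\KK{\mathcal{K}}
\def\Sig{\mathcal{S}}
\def\UU{\mathcal{U}}
\def\PP{\mathcal{P}}
\def\Card{\mathrm{Card}}
\def\qedbox{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Exact entropy asymptotics for bounded variation functions at and above the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the leading term, with its exact constant, of the $\ve$-entropy in $\LL^p$ of the class of functions with given bounds on their size and total variation on a cube of dimension $n\ge2$, for every $\frac n{n-1}\le p<\infty$ and in the limit where $p$ approaches $\frac n{n-1}$ from below. We also obtain the exact leading term in $\LL^1$ for functions with values in a fixed finite set, in particular for sets of bounded perimeter.
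\end{abstract}

\section{Introduction}

The $\ve$-entropy measures how many bits it takes to describe an element of a compact set up to a given error. It is a standard tool in approximation theory, statistics and data compression, and its systematic study goes back to Kolmogorov and Tikhomirov \cite{KT}. Two versions of it are in common use.

\begin{definition}
Let $E$ be a totally bounded subset of a metric space $X$ and let $\ve>0$. The $\ve$-entropy $\HH_\ve(E\,|\,X)$ is the base $2$ logarithm of the least number of sets of diameter at most $2\ve$ that cover $E$. The quantity $\HH^{\rm b}_\ve(E\,|\,X)$ is defined in the same way, using closed balls of $X$ of radius $\ve$.
\end{definition}

Since $\HH_\ve\le\HH^{\rm b}_\ve\le\HH_{\ve/2}$, the choice of version does not affect polynomial orders of growth. Such orders are known for most classical function classes, but exact leading terms are known for few. The main examples are Lipschitz functions on an interval and certain analytic classes in the uniform norm \cite{KT}, and Sobolev balls that are ellipsoids in $\LL^2$ \cite{Do,AB}.

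\medskip
Consider the functions $u$ on $[0,L]^n$ with $|u|\le M$ and total variation at most $V$. For $1\le p<\frac n{n-1}$, their $\ve$-entropy in $\LL^p$ has order $\ve^{-n}$, as follows from the work of Birman and Solomjak \cite{BS}. Dutta and Nguyen \cite{DN} gave an elementary proof for $p=1$ with explicit upper and lower constants, which do not match. Later work treats generalized variation \cite{CDN} and Hamilton--Jacobi equations \cite{BDN}. At $p=\frac n{n-1}$ the embedding of $BV$ into $\LL^p$ ceases to be compact, but the class stays compact because of the bound $M$. This case contains a standard model of image compression, $n=p=2$. There, the theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX} on Haar coefficients (see also \cite{CDDD}) leads to an upper bound of order $\ve^{-2}\log(1/\ve)$, without a sharp constant. In statistics, the role of isolated spikes in total variation classes and the resulting change of rates are studied in \cite{SWT,ALM}, with bounds that match up to logarithmic factors. For sets with smooth boundaries, entropy bounds go back to Dudley \cite{Du}.

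\medskip
The lower bound in \cite{DN} uses two-valued functions whose jump shrinks in proportion to $\ve$. This raises a question: what is the entropy when small jumps are of no use, either because the values are confined to a fixed finite set, or because the norm gives small jumps too little weight? We show that for $n\ge2$ the leading term can then be computed exactly. Let $\omega_n$ be the volume of the unit ball and set
\begin{equation}\label{gamma}
\gamma_n~=~\frac{(n-1)^{n-1}}{n^{2n}\,\omega_n}\,,\qquad\hbox{so that}\qquad\gamma_2~=~\frac1{16\pi}\,.
\end{equation}
For $\frac n{n-1}\le p<\infty$, the $\ve$-entropy in $\LL^p$ of the above class is asymptotic, as $\ve\to0$, to
\[
\frac p2\,\gamma_n\,V^nM^{p(n-1)-n}\cdot\frac{\log_2(1/\ve)}{\ve^{p(n-1)}}\,.
\]
For $n=p=2$ this is $\frac{V^2}{16\pi\ve^2}\log_2\frac1\ve$, whatever $L$ and $M$ are, and covering by balls takes asymptotically twice as many bits. The subsets of the cube of perimeter at most $V$ have $\ve$-entropy in $\LL^1$ asymptotic to $\gamma_nV^n\ve^{1-n}\log_2(1/\ve)$. We also describe the transition at $p=\frac n{n-1}$: one formula holds whenever $p$ tends to this value as $\ve\to0$, at any speed and from either side. It gives the exact rate at which the coefficient of $\ve^{-n}$ blows up as $p\uparrow\frac n{n-1}$. We do not determine that coefficient for a fixed $p<\frac n{n-1}$. To our knowledge, none of these constants was known. The precise results are Theorem \ref{main} and its two corollaries in Section 3.

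\medskip
The lower bound comes from many small balls scattered over the cube, and it adapts the usual sparse-vector argument for $\ell^1$ balls \cite{Sc}. The main work is an upper bound that loses no constant factor. We subtract from $u$ a coarse approximation $v$ and cut $u-v$ into pieces, first by height and then in space. The shape of a piece costs a bounded number of bits, so only the positions matter. The variation of $u-v$ may be twice that of $u$, but the excess matters only at places that are known from $v$, and those are cheap to encode. Cutting by height is Maz'ya's truncation method \cite{Ma}, and choosing the cuts by averaging is the shifting technique of \cite{HM}. The shapes are discretized by cell averages and the Poincar\'e inequality, as in \cite{DN}.

\section{Notations and preliminaries}

The dimension $n\ge2$ is fixed. We use the following notation:
\begin{itemize}
\item $q=\frac n{n-1}\in(1,2]$ is the critical exponent;
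\item $\alpha=\alpha(p)=n-p(n-1)=(n-1)(q-p)$;
\item $S_n=n^{-1}\omega_n^{-1/n}$ is the isoperimetric constant, so that $\gamma_n=(q-1)(S_n/q)^n$;
\item $\|\cdot\|_p$ is the $\LL^p$ norm with respect to Lebesgue measure;
\item $\chi_D$ is the indicator of a set $D$, and $\Card(D)$ is its cardinality;
\item $t_+=\max\{t,0\}$, and $\lfloor t\rfloor$, $\lceil t\rceil$ are the floor and the ceiling of $t$;
\item $A\sim B$ means that $A/B\to1$.
\end{itemize}

\begin{definition}
Let $\Omega\subset\R^n$ be open. A function $u\in\LL^1(\Omega)$ belongs to $BV(\Omega)$ if its total variation
\[
|Du|(\Omega)~=~\sup\Big\{\int_\Omega u\,\mathrm{div}\,\phi\,dx~\Big|~\phi\in\mathcal C^1_c(\Omega,\R^n),~|\phi|\le1\Big\}
\]
is finite. Here $|\phi|$ is the Euclidean norm.
\end{definition}

Two standard facts will be used \cite[Chapter 3]{AFP}. First, each $u\in BV(\Omega)$ is an $\LL^1$ limit of smooth functions $u_m$ with $\int_\Omega|\nabla u_m|\to|Du|(\Omega)$. Second, if $I$ is an open cube and $f\in{\bf W}^{1,1}(I)$, then the extension of $f$ by zero has total variation $\int_I|\nabla f|+\int_{\partial I}|f|$ on $\R^n$. We also need the following inequalities, from \cite{AD} and \cite{FF,Ma} respectively.

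\begin{theorem}[Poincar\'e and Sobolev inequalities]
If $\Omega$ is open, bounded and convex, and $f\in{\bf W}^{1,1}(\Omega)$ has mean value $f_\Omega$, then
\begin{equation}\label{poin}
\int_\Omega|f-f_\Omega|~\le~\frac{\mathrm{diam}(\Omega)}2\int_\Omega|\nabla f|\,.
\end{equation}
If $f\in BV(\R^n)$, then
\begin{equation}\label{sob}
\|f\|_q~\le~S_n\,|Df|(\R^n)\,.
\end{equation}
\end{theorem}

We close the section with two elementary lemmas. The first is a weighted form of the sharp Stechkin inequality \cite[Theorem 2.5]{FR}. The second is the usual random construction of universal families, as in \cite{KS}.

\begin{lemma}\label{stech}
Let $p>1$ and $W,N>0$. Let $m_i,b_i>0$ be finitely many numbers with $\sum_im_ib_i\le WN$. Then there is a set $\KK_0$ of indices such that $\sum_{i\notin\KK_0}m_ib_i^p\le N$, and which is either empty or contains an index $i_*$ with
\[
\sum_{i\in\KK_0\setminus\{i_*\}}m_i~\le~(p-1)\Big(\frac Wp\Big)^{\frac p{p-1}}N\,.
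\]
\end{lemma}
{\bf Proof.} Order the indices by decreasing $b_i$, and let $\KK_0$ be the shortest initial segment with $\sum_{i\notin\KK_0}m_ib_i^p\le N$. If it is not empty, let $i_*$ be its last index, let $t=b_{i_*}$, and let $\mu N=\sum_{i<i_*}m_i$. By minimality,
\[
N~<~\sum_{i\ge i_*}m_ib_i^p~\le~t^{p-1}\sum_{i\ge i_*}m_ib_i~\le~t^{p-1}(W-\mu t)N\,.
\]
Hence $\mu<Wt^{-1}-t^{-p}\le\max_{z>0}(Wz-z^p)=(p-1)(W/p)^{p/(p-1)}$.\qedbox

\begin{lemma}\label{univ}
Let $\II$ be a finite set, $\mathcal A$ an alphabet of $A$ letters and $\sigma\ge1$ an integer. There is a family of at most $1+\sigma A^\sigma\ln\big(1+A\,\Card(\II)\big)$ maps $\II\to\mathcal A$ which contains an extension of every map $\Sig\to\mathcal A$ with $\Sig\subseteq\II$ and $\Card(\Sig)\le\sigma$.
\end{lemma}
{\bf Proof.} There are at most $(1+A\,\Card(\II))^\sigma$ such partial maps. Draw $m$ maps $\II\to\mathcal A$ independently and uniformly. A given partial map has no extension among them with probability at most $\exp(-mA^{-\sigma})$. The union bound is less than $1$ once $m>\sigma A^\sigma\ln(1+A\,\Card(\II))$.\qedbox

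\section{Asymptotics of the $\ve$-entropy for a class of BV functions}

Given $L,M,V>0$, we study the class considered in \cite{DN},
\[
\F~=~\Big\{u\in\LL^1([0,L]^n)~\Big|~\|u\|_\infty\le M,~|Du|((0,L)^n)\le V\Big\},
\]
as a subset of $\LL^p=\LL^p([0,L]^n)$. For $p\ge1$, $Y\ge1$ and $0<\ve<2M$, define
\begin{equation}\label{Gam}
\Psi_p(Y)~=~\max_{1\le y\le Y}~y^{-\alpha}\log_2(y^p)\,,\qquad\quad
\Gamma_p(\ve)~=~\gamma_n\Big(\frac V\ve\Big)^n\,\Psi_p\Big(\frac{2M}\ve\Big)\,.
\end{equation}
The maximum is attained at $y=Y$ if $p\ge q$, and at $y=\min\{Y,e^{1/\alpha}\}$ if $p<q$. In the proof, $y\ve$ will be the height of the jumps of the extremal functions.

\begin{theorem}\label{main}
Let $n\ge2$, $L,M,V>0$ and $\frac n{n-1}\le p_0<\infty$. As $(\ve,p)\to(0^+,p_0)$,
\[
\HH^{\rm b}_\ve\big(\F\,\big|\,\LL^p\big)~\sim~\Gamma_p(\ve)\,,\qquad\quad
\HH_\ve\big(\F\,\big|\,\LL^p\big)~\sim~2^{-(p_0-1)(n-1)}\,\Gamma_p(\ve)\,.
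\]
No relation between $\ve$ and $p$ is assumed, and $p$ may equal $p_0$ or lie on either side of it.
\end{theorem}

{\bf Proof.} We begin with two properties of $\Psi_p$. If $p\le q$, then testing (\ref{Gam}) with $\log_2y=\min\{\log_2Y,1/\alpha\}$, where $1/0=\infty$, gives
\begin{equation}\label{Psilow}
\Psi_p(Y)~\ge~\tfrac12\min\{\log_2Y,\,1/\alpha\}\,.
\end{equation}
Next, as $Y\to\infty$, $\ve\to0$, $p\to p_0$ and $c\to c_0\in(0,\infty)$, we have
\begin{equation}\label{regvar}
\frac{\Psi_p(cY)}{\Psi_p(Y)}~\to~c_0^{-\alpha(p_0)}\,,\qquad\hbox{and hence}\qquad\frac{\Gamma_p(c\ve)}{\Gamma_p(\ve)}~\to~c_0^{-p_0(n-1)}\,.
\end{equation}
For $p\ge q$ this follows from $\Psi_p(Y)=pY^{-\alpha}\log_2Y$. The values $p<q$ matter only if $p_0=q$. For them $|\Psi_p(cY)-\Psi_p(Y)|\le p|\log_2c|$, while $\Psi_p(Y)\to\infty$ by (\ref{Psilow}).

Call a subset of $\LL^p$ {\it $\ve$-small} if it lies in a closed ball of radius $\ve$ and has diameter at most $2^{1/p}\ve$. Let $\PP_p(\ve)$ be the base $2$ logarithm of the least number of $\ve$-small subsets of $\F$ that cover $\F$. Both $\HH^{\rm b}_\ve$ and $\HH_{2^{1/p-1}\ve}$ are at most $\PP_p(\ve)$. By (\ref{regvar}), it is therefore enough to prove that
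\begin{equation}\label{goal}
\limsup\frac{\PP_p(\ve)}{\Gamma_p(\ve)}~\le~1\qquad\hbox{and}\qquad
\liminf\frac{\min\{\HH^{\rm b}_\ve,\,\HH_{2^{1/p-1}\ve}\}}{\Gamma_p(\ve)}~\ge~1\,.
\end{equation}

\medskip\noindent
{\it (Upper estimate)} In Steps 1--7 we assume that $\frac{1+q}2\le p\le q$. Thus $0\le\alpha\le\frac12$ and $\frac1{2n-2}\le p-1\le1$.

\medskip
{\bf 1.} We rescale so that the accuracy becomes $1$. Put $\kappa=2ML^{n-1}/V$. For $R>0$, write
\[
Q=(0,R)^n,\qquad N=R^n,\qquad Y=\kappa R,\qquad\|w\|_*=\Big(\frac1N\int_Q|w|^p\Big)^{1/p},
\]
\[
\UU_R~=~\Big\{u\in{\bf W}^{1,1}(Q)~\Big|~0\le u\le Y,~\int_Q|\nabla u|\le N\Big\}.
\]
With
\begin{equation}\label{RY}
R~=~\frac{VL^{\alpha/p}}\ve\,,\qquad\hbox{so that}\qquad Y~=~\frac{2ML^{n/p}}\ve\,,
\end{equation}
the map $u\mapsto\ve^{-1}L^{n/p}\big(u(L\,\cdot/R)+M\big)$ sends $\F\cap{\bf W}^{1,1}$ onto $\UU_R$ and turns the distance $\ve^{-1}\|\cdot\|_p$ into $\|\cdot\|_*$. Moreover, $\F\cap{\bf W}^{1,1}$ is dense in $\F$ for the $\LL^p$ distance: truncate the smooth approximations at $\pm M$ and multiply them by factors at most $1$ that tend to $1$. Taking closures preserves smallness, so it suffices to cover $\UU_R$. Note also that
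\begin{equation}\label{scale}
u\mapsto t^{-1}u(t\,\cdot)\quad\hbox{maps $\UU_R$ onto $\UU_{R/t}$ and divides distances by $t$.}
\end{equation}

Fix $T\ge1$ and $0<\delta<\frac12$, and set
\[
k=\Big\lceil\frac{6nT^2}{\delta^2}\Big\rceil,\qquad W=k^\alpha S_n\frac{1+\delta}{1-\delta}\,,\qquad\beta=(p-1)\Big(\frac Wp\Big)^{\frac p{p-1}},\qquad\Psi=2+\Psi_p(Y)\,.
\]
The letter $C$ denotes constants that depend only on $n,\kappa,T,\delta$. In particular they do not depend on $p$ or $R$. Steps 2--6 prove the following.

\medskip\noindent
{\bf Claim.} {\it Let $Y\ge2$ and $v\in\UU_R$. The set $\{u\in\UU_R~|~\|u-v\|_*\le T\}$ is a union of at most $2^{\beta N\Psi+CN\log_2\Psi}$ sets that are $(1+10\delta)$-small for $\|\cdot\|_*$.}

\medskip\noindent
Since $R\ge2/\kappa$, we have $1\le\log_2Y\le CN$. This will be used without mention. Given $u$ as in the Claim, the function $w=u-v$ satisfies
\begin{equation}\label{w}
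|w|\le Y\,,\qquad\int_Q|\nabla w|\le2N\,,\qquad\int_Q|w|^p\le T^2N\,.
\end{equation}

\medskip
{\bf 2.} We cut $w$ into pieces, first by height. For $s\in\{0,\dots,k-1\}$, consider the heights $y_j=2^{k(j-2)+s}$, $j\ge0$. Then $2^{-2k}\le y_0\le2^{-k}$. Define
\[
\lambda(t)=t\quad\hbox{for }0\le t\le y_0\,,\qquad\quad\lambda(t)=y_j\quad\hbox{for }y_j<t\le y_{j+1}\,.
\]
Fix $t$ and let $s$ vary. The values of $\lambda(t)$ given by the first formula are at most $2^{-k}\le1/k$. Those given by the second are distinct powers of $2$ below $t$. So the average of $\lambda(t)^p$ over $s$ is at most $(1+2t^p)/k$. By (\ref{w}), and since $(1+2T^2)/k\le\delta^2\le\delta^p$, we can fix $s$ such that
\begin{equation}\label{lam}
\big\|\lambda(|w|)\big\|_*~\le~\delta\,.
\end{equation}
From now on $j$ ranges over the {\it levels}, meaning the integers $j\ge0$ with $y_j<Y$. There are at most $3+\log_2Y$ of them. Set
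\[
f_j~=~\mathrm{sign}(w)\,\big(\min\{|w|,y_{j+1}\}-y_j\big)_+\,,\qquad E_j~=~\{y_j<|w|<y_{j+1}\}\,.
\]
The sets $E_j$ are disjoint, and almost everywhere
\begin{equation}\label{fj}
|f_j|\le2^ky_j\,,\qquad\nabla f_j=\chi_{E_j}\nabla w\,,\qquad\sum_jy_j^{p-1}|f_j|\le|w|^p\,.
\end{equation}
The last inequality holds because $\sum_j|f_j|\le|w|$, and $y_j<|w|$ wherever $f_j\ne0$.

Next we cut in space. Put $\rho_j=y_j^{1-p}$, so that
\begin{equation}\label{ident}
y_j\,\rho_j^{n-1}~=~y_j^p\,\rho_j^n~=~y_j^\alpha\,.
\end{equation}
For $s_j\in\{0,\dots,k-1\}$, consider the grid of open cubes of side $k\rho_j$ that has a vertex at $s_j\rho_j(1,\dots,1)$. Let $I\subseteq Q$ be such a cube, $F$ one of its faces, and $I_F\subset I$ the slab of thickness $\rho_j$ along $F$. Integration in the normal direction gives
\[
\int_F|f_j|~\le~\int_{I_F}\big(\rho_j^{-1}|f_j|+|\nabla f_j|\big)\,.
\]
For each of the $2n$ outer normal directions, almost every point lies in a slab of that direction for exactly one value of $s_j$. Averaging, we can fix $s_j$ such that
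\[
\sum_{I\subseteq Q}\int_{\partial I}|f_j|~\le~\frac{2n}k\int_Q\big(y_j^{p-1}|f_j|+|\nabla f_j|\big)\,.
\]
Summing over $j$ and using (\ref{w}) and (\ref{fj}), we get
\begin{equation}\label{cut}
\sum_j\sum_{I\subseteq Q}\int_{\partial I}|f_j|~\le~\frac{2n}k(T^2+2)N~\le~\delta N\,.
\end{equation}

We call $(s,s_0,s_1,\dots)$ the {\it frame} of $u$. There are at most $2^{CN}$ frames. A frame determines the set $\II$ of pairs $i=(j,I)$, where $j$ is a level and $I$ is a cube of the $j$-th grid that meets $Q$. The pieces of $w$ are the functions
\[
a_i~=~f_j\,\chi_{I\cap Q}\,,\qquad i=(j,I)\in\II\,.
\]

\medskip
{\bf 3.} We show that, in upper bounds, the pieces may be treated as if their supports were disjoint. For a family $z=(z_i)_{i\in\II}$ in $\LL^p(Q)$, define the norm
\[
[z]~=~\Big(\frac1N\sum_{i\in\II}\|z_i\|_p^p\Big)^{1/p}.
\]
For $\KK\subseteq\II$, let $z\chi_\KK$ be the family obtained by replacing $z_i$ with $0$ for $i\notin\KK$. Suppose that $u=v+w$ and $u'=v+w'$ have the same frame, and let $a,a'$ be their families of pieces. Then
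\begin{equation}\label{comp}
\|w-w'\|_*~\le~[a-a']+4\delta\,,\qquad\quad\Big\|w-\sum_{i\in\KK}a'_i\Big\|_*~\le~[a-a'\chi_\KK]+4\delta\,.
\end{equation}

To see this, fix $x\in Q$ off the faces of the grids and let $t=\max\{|w(x)|,|w'(x)|\}$. If $t\le y_0$, all pieces vanish at $x$, and both differences on the left are at most $2\lambda(t)$ in modulus at $x$. Otherwise $y_j<t\le y_{j+1}$ for some level $j$. Let $i=(j,I)$ be the index with $x\in I$. The pieces of levels above $j$ vanish at $x$, and for each of $w,w'$ the moduli of the pieces of levels below $j$ add up to at most $y_j$. At $x$ we thus have
\[
|w-a_i|\le y_j\,,\qquad|w'-a'_i|\le y_j\,,\qquad\Big|\sum_{l\in\KK}a'_l-\chi_\KK(i)\,a'_i\Big|\le y_j\,,
\]
where $y_j=\lambda(t)$. In both cases,
\[
|w-w'|~\le~\Big(\sum_{l\in\II}|a_l-a'_l|^p\Big)^{1/p}+2\lambda(|w|)+2\lambda(|w'|)\,,
\]
and the same holds for $|w-\sum_\KK a'_l|$ with $a'\chi_\KK$ in place of $a'$. Minkowski's inequality and (\ref{lam}) give (\ref{comp}).

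\medskip
{\bf 4.} We now estimate the sizes of the pieces. For $i=(j,I)$, define $m_i$, $b_i\ge0$ and $d_i$ by
\[
m_i=y_j^\alpha\,,\qquad\|a_i\|_p^p=m_ib_i^p\,,\qquad d_i=\int_{I\cap Q}|\nabla f_j|\,.
\]
Then $m_i\ge2^{-k}$ and $\sum_id_i\le2N$. By (\ref{fj}) and (\ref{ident}), $b_i^p\le2^{kp}k^n$, so $b_i\le C$. Since $\rho_j\le2^{2k}$, the ratio $R/(k\rho_j)$ is bounded below by $1/C$. Hence (\ref{ident}) gives, for each level $j$,
\begin{equation}\label{count}
\Card\{I~|~(j,I)\in\II\}\le CNy_j^{p-\alpha}\,,\qquad\Card\{I~|~(j,I)\in\II,~I\not\subseteq Q\}\le CR^{n-1}y_j^{1-\alpha}\,.
\end{equation}

If $I\subseteq Q$, H\"older's inequality gives $\|a_i\|_p\le(k\rho_j)^{\alpha/p}\|a_i\|_q\le k^\alpha m_i^{1/p-1}\|a_i\|_q$. By (\ref{sob}),
\begin{equation}\label{iso}
m_ib_i~\le~k^\alpha S_n\Big(d_i+\int_{\partial I}|f_j|\Big)\,.
\end{equation}
By (\ref{cut}), these indices contribute at most $3kS_nN$ to $\sum_im_ib_i$. By (\ref{count}), the others contribute at most $CR^{n-1}\sum_jy_j\le CR^{n-1}Y\le CN$. So $\sum_im_ib_i\le C_0N$, with $C_0=C_0(n,\kappa,T,\delta)$.

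Choose $\eta\in(0,1)$ with $C_0\,\eta^{1/(2n-2)}\le\delta^2$, and let $\Sig=\{i\in\II~|~b_i>\eta\}$. Then
\begin{equation}\label{sig}
\sum_{i\notin\Sig}\|a_i\|_p^p\le\eta^{p-1}C_0N\le\delta^2N\,,\qquad\sum_{i\in\Sig}m_i\le CN\,,\qquad\Card(\Sig)\le CN\,.
\end{equation}

Put $\theta=\delta\eta/(kS_n)$. Call $i=(j,I)$ {\it regular} if $I\subseteq Q$ and $\int_I|\nabla v|\le\theta m_i$, and {\it exceptional} otherwise. This distinction depends only on $v$ and the frame. From $\int_Q|\nabla v|\le N$, (\ref{count}) and $y_j<\kappa R$, we obtain
\begin{equation}\label{exc}
\Card\{I~|~(j,I)\hbox{ is exceptional}\}~\le~CNy_j^{-\alpha}\,.
\end{equation}
If $i\in\Sig$ is regular, then $d_i\le\int_{I\cap E_j}|\nabla u|+\theta m_i$ and $k^\alpha S_n\theta m_i\le\delta m_ib_i$. Thus (\ref{iso}) becomes
\[
(1-\delta)\,m_ib_i~\le~k^\alpha S_n\Big(\int_{I\cap E_j}|\nabla u|+\int_{\partial I}|f_j|\Big)\,.
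\]
The sets $I\cap E_j$ are pairwise disjoint. Summing and using (\ref{cut}), we arrive at
\begin{equation}\label{key}
\sum_{i\in\Sig,~i~{\rm regular}}m_ib_i~\le~WN\,.
\end{equation}
The variation of $v$ does not enter this bound.

\medskip
{\bf 5.} We choose the pieces whose positions will be recorded. Apply Lemma \ref{stech} to (\ref{key}), and let $\KK\subseteq\Sig$ consist of the resulting set $\KK_0$ and all exceptional indices in $\Sig$. Then
\begin{equation}\label{omit}
[a\chi_{\Sig\setminus\KK}]~\le~1\,.
\end{equation}

Let us count the sets $\KK$ that can occur for a given frame. Assign to $i=(j,I)$ the cost $c_i=(\log_2y_j^p)_+$ if $i$ is regular, and $c_i=0$ if it is exceptional. By (\ref{Gam}), $c_i\le m_i\Psi$. Also $c_i\le2\log_2Y\le CN$, which takes care of the index $i_*$. Lemma \ref{stech} and (\ref{sig}) therefore give
\begin{equation}\label{cost}
\sum_{i\in\KK}c_i~\le~\beta N\Psi+CN\,,\qquad\Card(\KK)\le CN\,.
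\end{equation}
The $y_j$ are distinct powers of $2$ in $[2^{-2k},Y)$. Hence, by (\ref{count}), (\ref{exc}) and (\ref{Psilow}),
\[
\sum_{i\in\II}2^{-c_i}~\le~CN\sum_jy_j^{-\alpha}~\le~CN\big(1+\min\{\log_2Y,1/\alpha\}\big)~\le~CN\Psi\,.
\]
It follows that
\[
\sum_{\KK'\subseteq\II}~\prod_{i\in\KK'}\frac{2^{-c_i}}\Psi~=~\prod_{i\in\II}\Big(1+\frac{2^{-c_i}}\Psi\Big)~\le~e^{CN}.
\]
Each set that satisfies (\ref{cost}) contributes at least $2^{-\beta N\Psi-CN}\Psi^{-CN}$ to this sum. Since $\Psi\ge2$, at most $2^{\beta N\Psi+CN\log_2\Psi}$ sets $\KK$ can occur.

\medskip
{\bf 6.} It remains to discretize the shapes. Let $\nu\ge1$ be an integer. For $i=(j,I)\in\Sig$, split $I$ into $\nu^n$ equal cubes $I'$. On each nonempty box $I'\cap Q$, replace $a_i$ by its mean value, rounded down to a multiple of $y_j/\nu$. Call the result $\tilde a_i$. It is described by $\nu^n$ integers in $[-2^k\nu,2^k\nu]$, that is, by one letter of an alphabet $\mathcal A$ with $(2^{k+1}\nu+1)^{\nu^n}$ letters. Since $|a_i-\tilde a_i|\le2^{k+1}y_j$, we get from (\ref{poin}) and (\ref{ident})
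\[
\|a_i-\tilde a_i\|_p^p~\le~2^{k+1}y_j^{p-1}\Big(\frac{\sqrt n\,k\rho_j}\nu\,d_i+\frac{y_j}\nu(k\rho_j)^n\Big)~=~\frac{2^{k+1}}\nu\big(\sqrt n\,k\,d_i+k^nm_i\big)\,.
\]
By (\ref{sig}), we can fix $\nu=\nu(n,\kappa,T,\delta)$ so that the sum over $\Sig$ is at most $\delta^2N$. Put $\tilde a_i=0$ for $i\notin\Sig$. Then (\ref{sig}) and (\ref{omit}) yield
\begin{equation}\label{disc}
[a-\tilde a]~\le~(2\delta^2)^{1/p}~\le~2\delta\,,\qquad\quad[\tilde a\chi_{\Sig\setminus\KK}]~\le~1+2\delta\,.
\end{equation}

For each frame, take the family of maps $\II\to\mathcal A$ given by Lemma \ref{univ}, with $\sigma\le CN$ an integer bound for $\Card(\Sig)$ from (\ref{sig}). By (\ref{count}), $\ln\Card(\II)\le CN$, so the family has at most $2^{CN}$ members. Choose a member $\pi$ such that $\pi(i)$ is the letter of $\tilde a_i$ for every $i\in\Sig$.

Put two functions in the same class if they have the same frame, the same $\KK$ and the same $\pi$. The number of classes is at most $2^{\beta N\Psi+CN\log_2\Psi}$. Let $u,u'$ belong to one class. Then $\tilde a_i=\tilde a'_i$ for $i\in\Sig\cap\Sig'$, and this set contains $\KK$. Outside it, at least one of $\tilde a_i,\tilde a'_i$ vanishes. Consequently
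\[
[\tilde a-\tilde a']^p~\le~[\tilde a\chi_{\Sig\setminus\KK}]^p+[\tilde a'\chi_{\Sig'\setminus\KK}]^p~\le~2(1+2\delta)^p\,,\qquad
[\tilde a-\tilde a'\chi_\KK]~=~[\tilde a\chi_{\Sig\setminus\KK}]~\le~1+2\delta\,.
\]
By (\ref{disc}) and (\ref{comp}),
\[
\|u-u'\|_*~\le~2^{1/p}(1+2\delta)+8\delta~\le~2^{1/p}(1+10\delta)\,,\qquad\Big\|u-\Big(v+\sum_{i\in\KK}a'_i\Big)\Big\|_*~\le~1+10\delta\,.
\]
The first inequality bounds the diameter of the class. The second, with $u'$ held fixed, places the class in a ball of radius $1+10\delta$. This proves the Claim.

\medskip
{\bf 7.} We use the Claim twice, first to produce the coarse approximations $v$. Let $\mathcal E(R)$ be the base $2$ logarithm of the least number of sets of diameter at most $3$ that cover $\UU_R$. Then $\mathcal E(R)=0$ for $\kappa R\le3$. By (\ref{scale}), $\UU_R$ is covered by $2^{\mathcal E(R/2)}$ nonempty subsets of diameter at most $6$. Pick a function $v$ in each, and apply the Claim with $T=6$ and $\delta=\frac1{20}$. Since $\beta$ is bounded on our range of $p$, we find
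\[
\mathcal E(R)~\le~\mathcal E(R/2)+C'R^n\big(2+\Psi_p(\kappa R)\big)\qquad\hbox{for }\kappa R\ge2\,,
\]
with $C'=C'(n,\kappa)$. As $\Psi_p$ is nondecreasing, iteration gives $\mathcal E(R)\le2C'R^n(2+\Psi_p(\kappa R))$ for $\kappa R\ge2$.

Now let $\delta\in(0,\frac12)$ be arbitrary, and choose $T\ge3$ with $2C'(3/T)^n\le\delta$. By (\ref{scale}), $\UU_R$ is covered by $2^{\mathcal E(3R/T)}\le2^{\delta N\Psi}$ nonempty subsets of diameter at most $T$. Apply the Claim to each. With $R$ as in (\ref{RY}) and $\ve$ small, this gives
\[
\PP_p\big((1+10\delta)\ve\big)~\le~(\beta+\delta)N\Psi+CN\log_2\Psi\,.
\]
Let $(\ve,p)\to(0^+,q)$ with $p\le q$, keeping $\delta$, $T$ and $k$ fixed. Then $\alpha\to0$, so $\beta\to\gamma_n\big(\frac{1+\delta}{1-\delta}\big)^n$. Moreover, $\Psi\to\infty$ by (\ref{Psilow}), and $\gamma_nN\Psi\sim\Gamma_p(\ve)$ by (\ref{RY}) and (\ref{regvar}). Using (\ref{regvar}) once more,
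\[
\limsup\frac{\PP_p(\ve)}{\Gamma_p(\ve)}~\le~(1+10\delta)^n\Big(\Big(\frac{1+\delta}{1-\delta}\Big)^n+\frac\delta{\gamma_n}\Big)\,.
\]
Letting $\delta\to0$ proves the first inequality in (\ref{goal}) along $p\le q$.

\medskip
{\bf 8.} Finally, let $p>q$ and define $\ve'$ by $(\ve'/2M)^q=(\ve/2M)^p$. From (\ref{Gam}) one checks that $\Gamma_q(\ve')=\Gamma_p(\ve)$. If $|z|\le2M$, then $\int|z/2M|^p\le\int|z/2M|^q$. The center of a ball containing a subset of $\F$ may be truncated at $\pm M$. Hence every subset of $\F$ that is $\ve'$-small in $\LL^q$ is $\ve$-small in $\LL^p$. Therefore $\PP_p(\ve)/\Gamma_p(\ve)\le\PP_q(\ve')/\Gamma_q(\ve')$. Since $\ve'\to0$, Step 7 completes the upper estimate.

\bigskip\noindent
{\it (Lower estimate)} All limits below are taken as $(\ve,p)\to(0^+,p_0)$.

\medskip
{\bf 1.} Let $y\in[1,2M/\ve]$ be the point where the maximum defining $\Psi_p(2M/\ve)$ is attained. Its value was given after (\ref{Gam}), and shows that $y\to\infty$ and $y^{-\alpha}\ge1/e$. Set
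\[
h=y\ve\le2M\,,\qquad r=\frac{n^2}{n-1}\cdot\frac\ve V\,y^{1-p}\,,\qquad X=\gamma_n\Big(\frac V\ve\Big)^ny^{-\alpha}\,,\qquad D=(n-1)X\,.
\]
Then $r\to0$, $X\to\infty$ and $\Gamma_p(\ve)=X\log_2(y^p)$. By (\ref{gamma}),
\begin{equation}\label{ball}
h\,n\omega_nr^{n-1}~=~\frac V{nX}\,,\qquad\quad h^p\omega_nr^n~=~\frac{\ve^p}D\,.
\end{equation}

The cube $(0,L)^n$ contains $\lfloor L/3r\rfloor^n$ disjoint closed balls of radius $r$, which we call {\it sites}. Let $m=\lfloor nX\rfloor$, and form $m$ disjoint groups of
\[
B~=~\Big\lfloor\frac{\lfloor L/3r\rfloor^n}m\Big\rfloor
\]
sites each, discarding the rest. By (\ref{ball}), $r^{-n}=(n-1)\omega_nXy^p$. So $B/y^p$ tends to a positive constant, and $\log_2B\sim\log_2(y^p)\to\infty$.

Let $\mathcal G$ be the family of the $B^m$ functions $-M+h\chi_U$, where $U$ is a union of $m$ sites, one from each group. By (\ref{ball}), each of them has total variation at most $V$. Thus $\mathcal G\subset\F$.

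\medskip
{\bf 2.} We bound the number of members of $\mathcal G$ in one set of a covering. Put $\xi=\ve D^{-1/p}$. By (\ref{ball}), this is the $\LL^p$ norm of the constant $h$ on one site.

Two members whose sites differ in exactly $d$ groups are at distance $(2d)^{1/p}\xi$. In a set of diameter at most $2^{1/p}\ve$, every member therefore differs from a fixed one in at most $D$ groups. Such a set contains at most $2^mB^D$ members.

Next, consider a ball of radius $\ve$ that meets $\mathcal G$, and write its center as $-M+z$. Fix $\delta\in(0,1)$, and call a site {\it marked} if the $\LL^p$ norm of $z$ on it exceeds $\delta\xi$. Let $-M+h\chi_U$ be a member of $\mathcal G$ in the ball, so that $\|h\chi_U-z\|_p^p\le D\xi^p$. Each marked site outside $U$ contributes at least $\delta^p\xi^p$ to the left side. So there are at most $m+D\delta^{-p}$ marked sites in all. Each unmarked site inside $U$ contributes at least $(1-\delta)^p\xi^p$. So $U$ contains at most $D(1-\delta)^{-p}$ unmarked sites. The set $U$ is determined by its marked sites together with its choices in the remaining groups. Hence the ball contains at most
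\[
2^{m+D\delta^{-p}}\,B^{D(1-\delta)^{-p}}
\]
members of $\mathcal G$. This number is also at least $2^mB^D$.

It follows that both $\HH^{\rm b}_\ve(\mathcal G\,|\,\LL^p)$ and $\HH_{2^{1/p-1}\ve}(\mathcal G\,|\,\LL^p)$ are at least
\[
\big(m-D(1-\delta)^{-p}\big)\log_2B-m-D\delta^{-p}\,.
\]
After division by $\Gamma_p(\ve)=X\log_2(y^p)$, this tends to $n-(n-1)(1-\delta)^{-p_0}$. Letting $\delta\to0$ proves the second inequality in (\ref{goal}), already for the subfamily $\mathcal G$.\qedbox

Taking the limits in $\ve$ and $p$ one at a time gives explicit formulas.

\begin{corollary}
Let $n\ge2$ and $L,M,V>0$, and write $\HH_{\ve,p}=\HH_\ve(\F\,|\,\LL^p)$. For every $p\in[q,\infty)$,
\[
\lim_{\ve\to0}~\frac{\ve^{p(n-1)}}{\log_2(1/\ve)}\,\HH_{\ve,p}~=~\frac p2\,\gamma_n\,V^nM^{p(n-1)-n}\,.
\]
Below the critical exponent,
\[
\lim_{p\uparrow q}\,(q-p)\liminf_{\ve\to0}\ve^n\HH_{\ve,p}~=~\lim_{p\uparrow q}\,(q-p)\limsup_{\ve\to0}\ve^n\HH_{\ve,p}~=~\frac{n\,\gamma_nV^n}{2e\,(n-1)^2\ln2}\,.
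\]
For $\HH^{\rm b}_\ve$, the right sides are multiplied by $2^{(p-1)(n-1)}$ and by $2$, respectively.
\end{corollary}
{\bf Proof.} For $p\ge q$ we have $\Gamma_p(\ve)=p\gamma_nV^n(2M)^{p(n-1)-n}\ve^{-p(n-1)}\log_2(2M/\ve)$, and we apply Theorem \ref{main} with $p_0=p$. For $p<q$ and $\ve\le2Me^{-1/\alpha}$ we have
\[
\ve^n\,\Gamma_p(\ve)~=~\frac{p\,\gamma_nV^n}{e\,(n-1)(q-p)\ln2}\,.
\]
By Theorem \ref{main} with $p_0=q$, the ratio $\HH_{\ve,p}/\Gamma_p(\ve)$ is as close to $\frac12$ as we wish for all $(\ve,p)$ near $(0,q)$. The corresponding ratio for $\HH^{\rm b}_\ve$ is close to $1$. This gives the iterated limits.\qedbox

We end by returning to the $\LL^1$ distance.

\begin{corollary}
Let $n\ge2$ and $L,V>0$. Let $K\subset\R$ be a finite set with at least two points, and let $g$ be the least distance between two distinct points of $K$. Denote by $\mathcal F^K$ the class of functions $u:[0,L]^n\to K$ with $|Du|((0,L)^n)\le V$. Then
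\[
\lim_{\ve\to0}~\frac{\ve^{n-1}}{\log_2(1/\ve)}\,\HH_\ve\big(\mathcal F^K\,\big|\,\LL^1\big)~=~\frac{\gamma_nV^n}g\,.
\]
For $K=\{0,1\}$, this is the class of sets with perimeter at most $V$ in $(0,L)^n$, and the distance is the volume of the symmetric difference.
\end{corollary}
{\bf Proof.} Define $\ve'$ by $(\ve')^q=g^{q-1}\ve$, so that $(\ve')^n=g\,\ve^{n-1}$. For any fixed $M$,
\[
\Gamma_q(\ve')~\sim~\frac{\gamma_nV^n}g\cdot\frac{\log_2(1/\ve)}{\ve^{n-1}}\,.
\]
If $u,u'\in\mathcal F^K$, then $|u-u'|$ is everywhere either $0$ or at least $g$. Hence
\begin{equation}\label{L1Lq}
\|u-u'\|_1~\le~g^{1-q}\,\|u-u'\|_q^q\,.
\end{equation}
So a subset of $\mathcal F^K$ with $\LL^q$ diameter at most $2^{1/q}\ve'$ has $\LL^1$ diameter at most $2\ve$. Choosing $M$ with $K\subset[-M,M]$, we get $\HH_\ve(\mathcal F^K\,|\,\LL^1)\le\PP_q(\ve')$, and (\ref{goal}) gives the upper bound.

For the lower bound, take the family $\mathcal G$ built above for $p=q$, $M=g/2$ and accuracy $\ve'$. Its jump is $h=g$, so after adding a constant it lies in $\mathcal F^K$. On $\mathcal G$, (\ref{L1Lq}) is an equality. Therefore
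\[
\HH_\ve(\mathcal F^K\,|\,\LL^1)~\ge~\HH_\ve(\mathcal G\,|\,\LL^1)~=~\HH_{2^{1/q-1}\ve'}(\mathcal G\,|\,\LL^q)~\ge~(1-o(1))\,\Gamma_q(\ve')\,.
\]
\qedbox

\end{document}
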